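# Non-Stationary Contextual Pricing with Unknown Bounded Noise: Near-Optimal Dynamic Regret and the Limits of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices to $T$ customers and observes only whether each one buys. A customer's valuation is a linear function of $d$ bounded features plus i.i.d. noise, and the linear parameter drifts with total $L_1$ variation $C_T$. For unknown noise, Baby, Xu and Wang (2023) obtained dynamic regret $\tilde O_d(T^{4/5}(C_T^{1/3}\vee1))$ and left the optimal rate open. We show that, for arbitrary bounded noise, $d\le\sqrt T$ and $C_T\le T$, the minimax expected dynamic regret is
$$\tilde\Theta\big(T^{2/3}(1+C_T)^{1/3}+\sqrt{dT}\big).$$
The noise may have atoms, and the features may be adversarial. If the variation budget is known, the rate is attainable even when the market reacts to past prices. If the features and parameters are fixed in advance, one policy attains it for every $C_T$ without knowing $C_T$. These two guarantees cannot be combined: a policy with regret at most $\bar R\ge1$ in all stationary markets has regret $\Omega(\min\{T,TC/\bar R\})$ in some reactive market of variation at most $C$. Our policies may post any price and are not claimed to be computationally efficient.

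## 1 Introduction

In contextual pricing, a seller learns how features determine willingness to pay while also trying to earn revenue. We study the non-stationary linear valuation model of Baby et al. (2023).

> **Contextual pricing.** For $t=1,\dots,T$:
> 1. The market chooses a feature $x_t\in\mathbb R^d$, which is revealed, and a parameter $\theta_t^*\in\mathbb R^d$, which is hidden.
> 2. The customer's valuation is $y_t=x_t^\top\theta_t^*+N_t$.
> 3. The seller posts a price $v_t$.
> 4. The seller observes $\mathbb 1_t=\mathbb 1(v_t\le y_t)$ and earns $v_t\mathbb 1_t$.

The noises $N_t$ are i.i.d. with law $\mathbb D$. *Dynamic regret* compares the seller with an oracle that knows $\mathbb D$ and every $\theta_t^*$. Non-stationarity is measured by $C_T=\sum_{t<T}\|\theta^*_{t+1}-\theta^*_t\|_1$.

**Unknown Noise.** When $\mathbb D$ is known and strictly log-concave, Baby et al. (2023) obtain the optimal dependence on $T$ and $C_T$, up to logarithms. When $\mathbb D$ is unknown, their bound has order $T^{4/5}C_T^{1/3}$ for $C_T\ge1$. It becomes trivial at $C_T=T^{3/5}$, and they list the lower bound as an open problem.

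Near-optimal stationary methods estimate the parameter by posting random prices. A rough calculation shows the difficulty of doing this under drift. An estimate of accuracy $\varepsilon$ costs regret $\varepsilon^{-2}$ and must be renewed $C_T/\varepsilon$ times, which leads to $T^{3/4}C_T^{1/4}$. To do better, the seller must track the parameter at nearly optimal prices, along a demand curve that is unknown and may be discontinuous.

**Unknown Drift.** A seller rarely knows $C_T$. If the noise is also unknown, rapid drift can look like additional noise. The oracle profits from drift but not from noise, so the seller has to tell them apart.

### 1.1 Summary of Contributions

We assume bounded features, parameters and noise, and a known horizon. Write
$$R(T,C)=T^{2/3}(1+C)^{1/3}+\sqrt{dT}.$$

1. Given a budget $C\ge C_T$, expected regret $\tilde O(R(T,C))$ is attainable against an adaptive market (Section 3.1).
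2. Against an oblivious market, one policy attains $\tilde O(R(T,C_T))$ without knowing $C_T$ (Section 3.2).
3. For $d\le\sqrt T$ and $C\le T$, every policy has regret $\Omega(R(T,C))$ in some oblivious market with $C_T\le C$ (Section 3.3).
4. Against adaptive markets, no single policy is near-optimal for all budgets (Section 3.4).

**Novelty.** To our knowledge, these are the first matching dynamic regret bounds for unknown noise. Up to logarithms, the drift term does not depend on the dimension, and a constant amount of drift costs no more than the stationary problem.

**Summary of techniques.** We charge regret to information of two kinds. The whole market has a long description, so information about it is charged at a low rate. Short *sketches* of the noise law are charged at higher rates. A sketch contains a few vertices of the ironed revenue curve and a few random quantiles. The vertices identify good prices relative to the unknown shift $x_t^\top\theta_t^*$, and the random quantiles locate that shift. To remove knowledge of $C_T$, we add a randomized *audit* that certifies lower bounds on the regret of a running policy.

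### 1.2 Related Works

**Dynamic Pricing.** Kleinberg and Leighton (2003) prove an $\Omega(T^{2/3})$ lower bound without features or drift. For stationary linear valuations with unknown noise, Xu and Wang (2022) obtain $\tilde O_d(T^{3/4})$. This was improved to $\tilde O_d(T^{2/3})$ by Tullii et al. (2024) for Lipschitz noise, and by Xu and Wang (2026) for arbitrary noise with stochastic, well-conditioned features.

Drift has been studied with known noise (Javanmard, 2017; Baby et al., 2023) and without noise (Paes Leme et al., 2021; Feng and Rezaeimoghadam, 2026). Jiang and Zhao (2026) adapt to unknown drift under generalized linear demand and stochastic features.

Table 1: Dynamic regret for linear valuations, omitting logarithms.

| Noise | Upper bound | Lower bound | Reference |
|---|---|---|---|
| Known, strictly log-concave | $d^3(T^{1/3}C_T^{2/3}\vee1)$ | $T^{1/3}C_T^{2/3}\vee1$ | Baby et al. (2023) |
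| Unknown, bounded | $T^{4/5}(C_T^{1/3}\vee1)$ for fixed $d$ | left open | Baby et al. (2023) |
| Unknown, bounded | $R(T,C_T)$ | $R(T,C_T)$ for $d\le\sqrt T$, $C_T\le T$ | **This work** |

**Dynamic Regret.** Random tests at many time scales appear in Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Our audit is closest to Zhang (2026). For oblivious multi-armed bandits, that work separates main rounds from challenge rounds and doubles a learning rate once challengers have collected enough credit. We use the same principle with black-box pricing policies as challengers. Marinov and Zimmert (2021) show that adaptive adversaries prevent such adaptation in bandits. Our block lower bound follows Besbes et al. (2014).

**Information and Regret.** Trading regret against information is due to Russo and Van Roy (2018). Bubeck et al. (2015) combine this approach with minimax duality, and Foster et al. (2021) use an additive form of the trade-off. Ironing is due to Myerson (1981). Our encoding of the drift uses projected updates, as in Herbster and Warmuth (2001).

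## 2 Notations and Problem Setup

### 2.1 Symbols and Notations

The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log(2dT)$. We write $\lfloor v\rfloor_\varepsilon$ and $\lceil v\rceil_\varepsilon$ for rounding down and up to a multiple of $\varepsilon$. Powers of two may have negative exponents. A *dyadic interval* is a set $\{i\ell+1,\dots,(i+1)\ell\}\subseteq\{1,\dots,T\}$ whose length $\ell$ is a power of two.

### 2.2 Technical Assumptions

**Assumption 1** (Boundedness). For all $t$, $\|x_t\|_2\le1$, $\|\theta_t^*\|_2\le1/2$ and $|N_t|\le1/2$.

Other constant bounds reduce to these by rescaling. Since $y_t\le1$, we take prices in $[0,1]$.

**Assumption 2** (Noise). Each $N_t$ has the same unknown law $\mathbb D$ and is independent of the past and of $(x_t,\theta_t^*,v_t)$.

A market is *oblivious* if the sequence $(x_t,\theta_t^*)$ is fixed in advance. It is *adaptive* if $(x_t,\theta_t^*)$ may depend on earlier prices, earlier valuations and private randomness. In that case, a bound $C_T\le C$ must hold on every path.

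### 2.3 Functions and Key Quantities

**Dynamic Regret.** Let $\mathrm{Rev}_t(v)=v\Pr_{N\sim\mathbb D}(x_t^\top\theta_t^*+N\ge v)$ and
$$\mathbf{Reg}_T=\sum_{t=1}^T\Big(\max_v\mathrm{Rev}_t(v)-\mathrm{Rev}_t(v_t)\Big).$$
Every summand lies in $[0,1]$.

**Quantiles.** For $q\in(0,1]$, let $b^*(q)=\max\{z:\Pr(N\ge z)\ge q\}$. A price $v$ sells with probability at least $q$ exactly when $v\le x_t^\top\theta_t^*+b^*(q)$.

We use a discretized form of this relation. Fix $\varepsilon=2^{-n}$ with $n\ge1$, and call the elements of $\mathcal L=\{\varepsilon,2\varepsilon,\dots,1\}$ *levels*. Consider a number $u$, a non-increasing function $b:\mathcal L\to\mathbb R$, and a non-increasing function $D:[0,\infty)\to[0,1]$. Put $Q(q)=u+b(q)$.

The triple $(u,b,D)$ is *admissible* if $Q\le1$, $D(v)=D(\lceil v\rceil_\varepsilon)$, $D(v)=0$ for $v>1$, and for all $v\ge0$ and $q\in\mathcal L$,
$$v\le Q(q)\ \Rightarrow\ D(v)\ge q,\qquad v>Q(q)+6\varepsilon\ \Rightarrow\ D(v)<q.\tag{1}$$
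Its *value* is $V=\max_{q\in\mathcal L\cup\{0\}}qQ(q)$, where the term for $q=0$ is zero.

**Sketches.** Take the least concave majorant of $q\mapsto qb(q)$ on $\mathcal L\cup\{0\}$. Call its breakpoints and endpoints *vertices*. The majorant of $qQ(q)$ has the same vertices for every $u$. For $j=0,\dots,n$, the *sketch* $Y_j$ consists of two lists.

- For each multiple $r$ of $2^{-j-2}$ in $[0,1]$, it lists the nearest vertex on each side of $r$, or $r$ itself if $r$ is a vertex. For each listed vertex $q>0$, it records $b(q)$ and all values $b(q-a)$ with $a\in[\varepsilon,q)$ a power of two.
- It lists $n^22^j$ uniform random levels and their values under $b$. These levels are drawn independently of each other and of everything else.

Suppose $b$ takes values in $\varepsilon\mathbb Z\cap[-1,1]$. Then the entropy of $Y_j$, given its random levels, is $O(2^jn^3)$.

### 2.4 Examples

**Customer Segments.** A few hidden customer types give noise with atoms. An arbitrarily small change in $\theta_t^*$ can then change the sale probability by a constant.

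**Competing Price Points.** A discount price and a premium price may earn almost the same revenue. Small drifts then move the optimal price by a constant, even under smooth noise.

## 3 Main Results

We first treat a known budget and then remove that knowledge. Omitted proofs are in Appendix B.

### 3.1 Dynamic Regret with a Known Budget

**Theorem 3.1.** *Under Assumptions 1 and 2, for all $d$, $T$ and $C\ge0$, there is a randomized policy $\mathcal P(T,C)$ such that every adaptive market with $C_T\le C$ satisfies*
$$\mathbb E\,\mathbf{Reg}_T=O\big(R(T,C)\log^5(2dT)\big).$$

We construct a policy for each prior over markets and then apply duality. Let $\tilde x_t$ be $x_t$ with every coordinate rounded toward zero to a multiple of $\varepsilon/\sqrt d$. The first lemma shows that the drift has a short description.

**Lemma 3.2** (Encoding the drift). *Suppose $C_T\le C$. A deterministic encoder that reads $(\tilde x_t,\theta_t^*)$ online can send at most $5d+14C/\varepsilon$ time-stamped messages, from an alphabet of size $O(dT/\varepsilon)$, with the following property. The messages up to round $t$, together with $\tilde x_1,\dots,\tilde x_t$, determine a number $\tilde u_t$ with $|\tilde u_t-x_t^\top\theta_t^*|\le2\varepsilon$.*

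The seller does not receive these messages. They are latent variables in its posterior.

Fix a prior over markets. Let $b=\lfloor b^*\rfloor_\varepsilon$ on $\mathcal L$, and let $M_t$ consist of $b$ and the messages up to round $t$. Let $H_t=(\tilde x_1,\mathbb 1_1,\dots,\tilde x_{t-1},\mathbb 1_{t-1},\tilde x_t)$. In round $t$, define
$$u=\tilde u_t-3\varepsilon,\qquad D(v)=\Pr\big(y_t\ge\lceil v\rceil_\varepsilon\mid H_t,M_t\big).$$
The true quantile $x_t^\top\theta_t^*+b^*(q)$ lies in $[Q(q)+\varepsilon,\,Q(q)+6\varepsilon]$, so $(u,b,D)$ is admissible. Rounding the optimal sale probability down to a multiple of $\varepsilon$ gives
$$\max_v\mathrm{Rev}_t(v)\le V+7\varepsilon.\tag{2}$$

For any random admissible triple, put $\bar D=\mathbb ED$ and
$$\Delta(v)=\mathbb EV-v\bar D(v),\qquad \mathcal I(v)=\frac{\operatorname{Var}D(v)}{\varepsilon}+\sum_{j=0}^n\frac{\operatorname{Var}\big(\mathbb E[D(v)\mid Y_j]\big)}{2^j\varepsilon^2}.$$

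> **Algorithm 1: Sketch Information Pricing (SkIP)**
>
> Input: a prior over markets and an accuracy $\varepsilon$. For $t=1,\dots,T$:
> 1. Compute $\Delta$ and $\mathcal I$ under the posterior given $H_t$.
> 2. Post a price $v_t\in\mathcal L\cup\{0\}$ that minimizes $\Delta(v)-\mathcal I(v)$.

**Qualitative description of SkIP.** The first term of $\mathcal I$ rewards any information about the market. The other terms give a larger reward for information about a short sketch. The variances average over the random levels, so the policy is deterministic. The next lemma says that some price has almost all of its regret paid for by these rewards.

**Lemma 3.3** (One-round inequality). *For every random admissible triple that takes finitely many values, some $v\in\mathcal L\cup\{0\}$ satisfies $\Delta(v)\le\mathcal I(v)+O(\varepsilon n^5)$.*

*Proof of Theorem 3.1.* We may assume $R(T,C)\le T/2$. Take a power of two $\varepsilon\le1/2$ within a factor of two of $R(T,C)/T$.

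Fix a finitely supported prior. By (2) and Lemma 3.3, the Bayes regret of SkIP is at most $O(\varepsilon n^5T)+\sum_t\mathbb E\,\mathcal I(v_t)$.

By Fact A.1 in Appendix A, the expected variances in $\mathcal I(v_t)$ are at most the mutual informations $I(M_t;\mathbb 1_t\mid H_t)$ and $I(Y_j;\mathbb 1_t\mid H_t)$. Since $M_t$ is a function of $M_T$, the chain rule bounds the sum of the former by the entropy of $M_T$. Lemma 3.2 then gives
$$\sum_tI(M_t;\mathbb 1_t\mid H_t)=O\Big(\Big(d+\frac{1+C}{\varepsilon}\Big)\log(2dT)\Big).$$
The random levels are independent of the history, so likewise $\sum_tI(Y_j;\mathbb 1_t\mid H_t)=O(2^jn^3)$. The Bayes regret is therefore
$$O\Big(\Big(\varepsilon T+\frac d\varepsilon+\frac{1+C}{\varepsilon^2}\Big)\log^5(2dT)\Big)=O\big(R(T,C)\log^5(2dT)\big).$$

Only finitely many deterministic policies map the histories $H_t$ to $\mathcal L\cup\{0\}$. By Fact A.2, some mixture of them satisfies the same bound in every market. We take this mixture as $\mathcal P(T,C)$. ∎

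### 3.2 Dynamic Regret with an Unknown Budget

Let $L=K\log^5(2dT)$, where $K$ is a sufficiently large absolute constant. In particular, $\mathcal P(T',C)$ has expected regret at most $LR(T',C)$ for all $T'\le T$. For $\gamma\in(0,1]$, put
$$c_\gamma=1+d\gamma,\qquad k_\gamma=\lceil L^4c_\gamma/\gamma^3\rceil.$$
A *$\gamma$-challenger* is a fresh copy of $\mathcal P(2k_\gamma,c_\gamma)$ that posts zero after its horizon ends. If the variation is at most $c_\gamma$, its expected regret within that horizon is at most
$$Lk_\gamma\Big(2(c_\gamma/k_\gamma)^{1/3}+\sqrt{2d/k_\gamma}\Big)\le\gamma k_\gamma.\tag{3}$$

A *type* is a pair of powers of two $\ell\in[1,T]$ and $\gamma\in[1/T,1]$ such that $\rho:=k_\gamma/\ell\le1/(2L)$. There are at most $L$ types. The audit below numbers rounds by its own clock.

> **Algorithm 2: Audit($X$)**
>
> Input: a threshold $X$, and a baseline price in each round.
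> 1. For each type $(\ell,\gamma)$, at the start of each dyadic interval of length $\ell$, open a *test* with probability $p=\min\{1,X\ell/(T\gamma k_\gamma)\}$. The test has a new $\gamma$-challenger and a score $Z=0$.
> 2. In each round, give every open test two options of probability $\rho$ each. All options are mutually exclusive.
>    - Post its challenger's price, advance that challenger, and add the payment to $Z$.
>    - Post the baseline price and subtract the payment from $Z$.
>
>    If no option is selected, post the baseline price.
> 3. Close a test as a *success* when $Z\ge3\gamma k_\gamma$. Otherwise close it when $Z\le-3\gamma k_\gamma$ or when its interval ends.
> 4. Raise an *alarm* and stop when some type has at least $X/(\gamma\ell)$ successes.

> **Algorithm 3: Audited Pricing**
>
> For phases $i=0,1,\dots$, until round $T$:
> 1. Put $C^{(i)}=2^i-1$. Start a main policy $\mathcal P(T,C^{(i)})$ and Audit($X_i$) with $X_i=L^3R(T,C^{(i)})$.
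> 2. In each round, compute the main policy's price and then toss a fair coin. On heads, post this price and advance the main policy. On tails, give the round to the audit, with this price as its baseline.
> 3. End the phase at the alarm.

**Qualitative description of the audit.** No challenger earns more than the oracle in expectation. A challenger that beats the baseline therefore proves that the baseline has regret. The two are compared on random rounds of the same interval, so the features need no regularity. Each test is closed before it can lose much.

**Theorem 3.4.** *Under Assumptions 1 and 2, Algorithm 3, which knows only $d$ and $T$, satisfies*
$$\mathbb E\,\mathbf{Reg}_T=\tilde O\big(T^{2/3}(1+C_T)^{1/3}+\sqrt{dT}\big)$$
*in every oblivious market.*

*Proof.* We use the following properties of the audit.

**Lemma 3.5.** *Let $X\ge L^3R(T,0)$. Run Audit($X$) on at most $T$ rounds of an oblivious market with variation at most $C$, using a fixed sequence of baseline prices. Let $S$ be the total regret of the baseline prices up to the audit's last round. Then:*

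1. *the expected regret of the posted prices is at most $\mathbb ES+4LX$;*
2. *$\Pr(\text{alarm and }S<X)\le1/8$;*
3. *$\mathbb ES\le4\big(L^2X+L^5R(T,C)\big)$.*

We may assume $C_T\le T$. Condition on the history before phase $i$, and imagine that its main policy continues until round $T$.

Fix the phase's fair coins, the main policy's random seed, and the noise in the heads rounds. The audit then faces fixed features, parameters and baseline prices, with fresh noise. Passing to a subsequence does not increase variation, so Lemma 3.5 applies with $C=C_T$.

Now average over the fixed quantities. Each coin is tossed after the main price is computed, so the expected regret in the phase's heads rounds equals $\mathbb ES$. The whole phase has expected regret at most
$$2\,\mathbb ES+4LX_i=\tilde O\big(R(T,C^{(i)})+R(T,C_T)\big).$$

There are $O(\log 2T)$ phases with $C^{(i)}<C_T$. If $C^{(i)}\ge C_T$, Theorem 3.1 gives $\mathbb ES\le LR(T,C^{(i)})$. By part 2 and Markov's inequality, such a phase ends in an alarm with probability at most $1/8+L^{-2}\le1/4$. Since $R(T,C^{(i+1)})\le2^{1/3}R(T,C^{(i)})$, these phases contribute a geometric series with sum $\tilde O(R(T,C_T))$. ∎

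### 3.3 Lower Bound on Dynamic Regret

**Theorem 3.6.** *Let $d\le\sqrt T$ and $0\le C\le T$. For every policy, some oblivious market satisfying Assumptions 1 and 2 has $C_T\le C$ and $\mathbb E\,\mathbf{Reg}_T=\Omega(R(T,C))$.*

*Proof Sketch.* We choose a smooth noise law whose revenue curve has two optimal prices. A shift of $\pm\delta$ decides which is better, and detecting its sign takes order $\delta^{-2}$ rounds. Fresh signs are supplied either by drift or by new coordinates. Appendix B.4 gives the full proof. ∎

*Remark 3.7.* For $C\ge1$, the lower bound holds for one smooth noise law that is known to the seller, even if valuations are observed. In this range, neither ignorance of the noise nor binary feedback increases the worst-case regret by more than logarithmic factors.

### 3.4 The Limits of Adaptivity

Theorem 3.1 needs the budget, and Theorem 3.4 needs an oblivious market. The two requirements cannot both be dropped.

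**Theorem 3.8.** *Let $d=1$. Suppose a policy has expected regret at most $\bar R\ge1$ in every oblivious market with $C_T=0$. Then for every $C>0$, it has expected regret $\Omega(\min\{T,TC/\bar R\})$ in some adaptive market with $C_T\le C$.*

For example, take $\bar R=\tilde O(T^{2/3})$ and $C=T^{2/3}$. The policy then has regret $\tilde\Omega(T)$, whereas a seller who knows $C$ can guarantee $\tilde O(T^{8/9})$.

*Proof.* Put $m=\lceil32\bar R\rceil$, $s=\min\{1/8,C/m\}$ and $x_t=1$. Call a price *high* if it exceeds $1/4$.

In the first market, $\theta_t^*=0$ and $N_t$ is uniform on $\{1/4,\,1/4+s\}$. The optimal revenue is $1/4$, and a high price earns at most $3/16$. The expected number of high prices is thus at most $16\bar R$. With probability at least $1/2$, there are at most $m$ of them.

In the second market, $N_t=1/4$. The parameter starts uniform on $\{0,s\}$ and is redrawn independently after each of the first $m$ high prices. Hence $C_T\le ms\le C$.

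In both markets, prices that are not high always sell, and each of the first $m+1$ high prices meets a fresh uniform valuation. So in the second market too, at most $m$ high prices precede round $t$ with probability at least $1/2$. Given any such history, $\theta_t^*$ is uniform. The oracle then earns $1/4+s/2$ on average, and the seller earns at most $1/4$. Regret is nonnegative on all other histories, so the total is at least $sT/4$. ∎

## 4 Conclusion

For unknown bounded noise, $d\le\sqrt T$ and $C_T\le T$, we determined the minimax dynamic regret of contextual pricing up to logarithmic factors. The rate is attainable without knowing $C_T$ in oblivious markets, but not in adaptive ones. It remains open whether it can be attained in polynomial time or under hard constraints on prices.

## References

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

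D. Baby, J. Xu, and Y.-X. Wang. Non-stationary contextual pricing with safety constraints. *TMLR*, 2023.

O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*, 2019.

Y. Feng and A. Rezaeimoghadam. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

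A. Javanmard. Perishability of data: Dynamic pricing under varying-coefficient models. *JMLR*, 2017.

F. Jiang and Z. Zhao. On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115, 2026.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Learning to price against a moving target. *ICML*, 2021.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

M. Tullii, S. Gaucher, N. Merlis, and V. Perchet. Improved algorithms for contextual dynamic pricing. arXiv:2406.11316, 2024.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

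J. Xu and Y.-X. Wang. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*, 2022.

J. Xu and Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

# A Preliminaries

**Fact A.1** (Pinsker). If $O$ is a binary random variable, then $I(Y;O)\ge2\operatorname{Var}(\mathbb E[O\mid Y])$.

**Fact A.2** (Duality). Let $\mathcal U\subseteq\mathbb R^k$. Suppose every finite convex combination of its elements has a coordinate at most $B$. Then some probability vector $w$ satisfies $w^\top z\le B$ for all $z\in\mathcal U$. This follows by separating the convex hull of $\mathcal U$ from $(B,\infty)^k$.

**Fact A.3** (Freedman, 1975). Suppose a martingale $U_t$ starts at zero, has increments bounded by $B$, and has total conditional variance at most $\sigma^2$. Then
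$$\Pr\big(\max_t|U_t|\ge z\big)\le2\exp\Big(-\frac{z^2}{2\sigma^2+2Bz}\Big).$$

**Fact A.4** (Kleinberg and Leighton, 2003, Section 4). For every non-contextual pricing policy and horizon $T$, some distribution of i.i.d. valuations on $[0,1]$ forces expected regret $\Omega(T^{2/3})$ against its optimal price.

# B Detailed Proofs

## B.1 Proof of Lemma 3.2

Maintain vectors $c\in\varepsilon\mathbb Z^d$ and $w\in[-\varepsilon,\varepsilon]^d$, starting from $w=0$. A *reset* of coordinate $i$ sets $c_i$ to the multiple of $\varepsilon$ nearest to $\theta^*_{t,i}$ and sends $(t,i,c_i)$. Reset all coordinates in round 1, and later reset coordinate $i$ whenever $|\theta^*_{t,i}-c_i|>\varepsilon$. A coordinate travels at least $\varepsilon/2$ between resets, so there are at most $d+2C/\varepsilon$ resets.

After the resets of a round, $\xi=\theta_t^*-c$ lies in $[-\varepsilon,\varepsilon]^d$. While $|\tilde x_t^\top(\xi-w)|>\varepsilon$, make a *correction*: send $t$ and the sign $\sigma$ of this inner product, and replace $w$ by the projection of $w+\sigma\varepsilon\tilde x_t$ onto $[-\varepsilon,\varepsilon]^d$. Then put $\tilde u_t=\tilde x_t^\top(c+w)$. Since $\|x_t-\tilde x_t\|_2\le\varepsilon$, its error is at most $2\varepsilon$.

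Consider $\Psi=\|\xi-w\|_2^2$, set to zero before round 1. A correction decreases $\Psi$ by at least $2\varepsilon^2-\varepsilon^2=\varepsilon^2$. A coordinate that is reset increases $\Psi$ by at most $4\varepsilon^2$. A coordinate that moves by $z$ without a reset increases $\Psi$ by at most $4\varepsilon|z|$. So there are at most $4(d+2C/\varepsilon)+4C/\varepsilon$ corrections. Adding the resets gives the claim. ∎

## B.2 Proof of Lemma 3.3

If some $v\in\mathcal L\cup\{0\}$ has $\Delta(v)\le\mathcal I(v)$, we are done. Otherwise $\Delta>0$, and for all $v\ge0$ and all $j$,
$$\operatorname{Var}D(v)\le\varepsilon\Delta(v),\qquad\operatorname{Var}\big(\mathbb E[D(v)\mid Y_j]\big)\le2^j\varepsilon^2\Delta(v).\tag{4}$$
These inequalities extend from the grid to all prices because $\Delta(v)\ge\Delta(\lceil v\rceil_\varepsilon)$ and $D$ vanishes above 1.

Let $\bar v\in\mathcal L\cup\{0\}$ maximize $v\bar D(v)$, and let $\bar V$ be the maximum. Put $g_0=\max\{\Delta(\bar v)/10,\,K_0\varepsilon\}$, where $K_0$ is a large absolute constant. We will prove that
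$$\Pr(V\ge\bar V+3g)=O(\varepsilon n^4/g)\qquad\text{for }g_0\le g\le1.\tag{5}$$
Integrating (5) gives $\Delta(\bar v)=\mathbb EV-\bar V\le3g_0+O(\varepsilon n^5)$. Hence $\Delta(\bar v)=O(\varepsilon n^5)$, which proves the lemma.

Fix $g$ and put $W=\bar V+g$, so that $\mathbb EV\le W+9g$. A *scale* is a power of two in $[g/20,1]$. There are $O(n)$ scales, and each is a large multiple of $\varepsilon$.

**Step 1: Steep parts of the mean demand locate the shift.** For scales $a$ and $h$, call a level $q$ *$(a,h)$-steep* if there are real numbers $v\ge0$ and $r$ with
$$|r-q|\le24a,\qquad vr\ge W-24a,\qquad\bar D(v)\ge r,\qquad\bar D(v+24h)<r-a/4.\tag{6}$$
Let $\mathcal S_{a,h}$ be the set of these levels. Call a level $\ell$ an *$(a,h)$-anchor* if some deterministic interval of length $h$ contains $Q(\ell)$ with probability at least $1-K_1\varepsilon/a$. Here $K_1$ is a large absolute constant. We claim that
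$$\text{there are }\Omega(|\mathcal S_{a,h}|)\text{ levels that are }(a,h)\text{-anchors}.\tag{7}$$

Take $q,v,r$ as in (6), and note that $v\le1$ and $r>a/4$. For $0<r'\le r$, let $\bar Q(r')=\max\{v':\bar D(v')\ge r'\}$. On $[r-a/4,r]$, this function is monotone with values in $[v,v+24h]$.

Divide $[r-a/4,r]$ into 48 equal pieces. On one piece $[r_2,r_1]$, the function $\bar Q$ varies by at most $h/2$. Put $v_1=\bar Q(r_1)$ and $v_2=\bar Q(r_2)+\varepsilon$. Then $\bar D(v_1)\ge r_1$ and $\bar D(v_2)<r_2$.

Let $\ell$ be a level in the middle third of $[r_2,r_1]$, and put $e_i=|\ell-\bar D(v_i)|=\Omega(a)$. By (1), $Q(\ell)<v_1-6\varepsilon$ forces $D(v_1)<\ell$, and $Q(\ell)\ge v_2$ forces $D(v_2)\ge\ell$. In either case, $D(v_i)$ deviates from its mean by at least $e_i$. Since $v_i\ge v$,
$$\Delta(v_i)\le\mathbb EV-vr+|r-\bar D(v_i)|\le9g+25a+e_i=O(e_i).$$
By (4) and Chebyshev's inequality, each of the two events has probability $O(\varepsilon/a)$. The interval $[v_1-6\varepsilon,v_2]$ has length at most $h/2+7\varepsilon\le h$, so $\ell$ is an anchor.

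Thus every steep level has $\Omega(a/\varepsilon)$ anchors within distance $25a$. Each anchor is that close to only $O(a/\varepsilon)$ levels. Double counting proves (7).

**Step 2: A high value is witnessed by a sketch.** Put $\bar q=\lfloor(\bar D(\bar v)-g/2)_+\rfloor_\varepsilon$. If $\bar q>0$ and $Q(\bar q)<\bar v-6\varepsilon$, then $D(\bar v)<\bar D(\bar v)-g/2$. By (4), this has probability at most $40\varepsilon/g$. Outside this event,
$$\bar qQ(\bar q)\ge\bar V-g/2-7\varepsilon\ge\bar V-g.\tag{8}$$

For $j=0,\dots,n$, define the deterministic set
$$B_j=\{q\in\mathcal L:|q-\bar q|\le2^{-j}\}\ \cup\bigcup_{(a,h):\ |\mathcal S_{a,h}|\le2^{-j}/\varepsilon}\mathcal S_{a,h}.$$
These sets decrease from $B_0=\mathcal L$, and $|B_j|=O(n^22^{-j}/\varepsilon)$. The *rank* of $q$ is the largest $j$ with $q\in B_j$. We have
$$q\in\mathcal S_{a,h}\text{ has rank }j\quad\Longrightarrow\quad|\mathcal S_{a,h}|\ge2^{-j-1}/\varepsilon.\tag{9}$$
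For $j<n$, this holds because $q\notin B_{j+1}$. For $j=n$, the right-hand side is $1/2$.

Suppose that (8) holds and $V\ge\bar V+3g$. We claim that for some $j$,
$$Y_j\text{ lists a vertex }q\text{ of rank }j\text{ with }qQ(q)\ge W.\tag{10}$$
Let $q^*$ be a vertex that attains $V$. If $|q^*-\bar q|\le\varepsilon$, then $q^*$ has rank $n$, and $Y_n$ lists every vertex.

Otherwise choose $i<n$ with $2^{-i-1}<|q^*-\bar q|\le2^{-i}$. The half of the segment between $\bar q$ and $q^*$ that is adjacent to $q^*$ contains a multiple $r$ of $2^{-i-2}$. By (8) and concavity, the majorant of $qQ(q)$ is at least $W$ on this half. Let $q$ be the first vertex reached from $r$ in the direction of $q^*$, allowing $q=r$. Then $qQ(q)\ge W$, the rank of $q$ is at least $i$, and every $Y_j$ with $j\ge i$ lists $q$. This proves (10).

**Step 3: Witnesses far from the mean demand are rare.** Since $Q\le1$, only levels with $v_q:=W/q\le1$ can satisfy (10). For such a level, let $s=s(q)$ be the largest power of two $s\le1/2$ with
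$$\bar D\big((1-s)v_q\big)<(1-s)q.\tag{11}$$
Every $s\le g/(2W)$ satisfies (11), since then $(1-s)^2W>\bar V$. Hence $s(q)>g/(4W)$.

Suppose $s(q)\ge1/8$ and $Q(q)\ge v_q$. Choose $v\in[7v_q/8,\,v_q]$ of the form $(7/8)^i$. Then $D(v)-\bar D(v)\ge q/8\ge W/8$. Since $v_q\ge g$, only $O(n)$ prices $v$ arise over all $q$. Each has $\Delta(v)\le\mathbb EV\le10W$. By (4), this case has total probability $O(\varepsilon n/g)$.

It remains to treat levels with $s(q)\le1/16$. For these, put $p_q=(1-s(q))v_q$.

**Step 4: Most sketches are regular.** Fix $j$ and write $Y=Y_j$. Consider each pair of scales with $|\mathcal S_{a,h}|\ge2^{-j-1}/\varepsilon$. By (7), the random levels of $Y$ include an $(a,h)$-anchor, except with probability $e^{-\Omega(n^2)}=O(\varepsilon)$.

Let $F_{a,h}$ be the event that they include no such anchor, or that the first one, $\ell$, has $Q(\ell)$ outside its interval. Then $\Pr(F_{a,h})=O(\varepsilon/a)$. The sketch records $b(\ell)$, so
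$$\text{outside }F_{a,h},\ u\text{ lies in an interval of length }h\text{ determined by }Y.\tag{12}$$

Put $\eta=10^{-7}$. Call a value of $Y$ *regular* if it satisfies both conditions below.

- **(R1)** $\Pr(F_{a,h}\mid Y)\le\eta g/(na)$ for all the pairs just considered.
- **(R2)** $(\mathbb E[D(v)\mid Y]-\bar D(v))^2\le\eta g\Delta(v)$ whenever $v=p_q$ or $v=p_q+8h$, where $q$ is a remaining level of rank $j$ and $h$ is a scale.

Condition (R1) concerns $O(n^2)$ pairs. Condition (R2) concerns $O(n^32^{-j}/\varepsilon)$ deterministic prices. By Markov's inequality and (4), $Y$ is irregular with probability $O(\varepsilon n^3/g)$. The union of the events $F_{a,h}$ has probability $O(\varepsilon n^2/g)$.

Step 5 will show that, for regular $Y$, no remaining level satisfies (10) outside this union. Summing over $j$ then proves (5).

**Step 5: A regular sketch has no witness.** Fix a regular value of $Y$ and a listed vertex $q$ of rank $j$ with $s=s(q)\le1/16$. Put
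$$a_0=sq,\qquad h_0=sv_q,\qquad p=p_q=v_q-h_0.$$
Both $a_0$ and $h_0$ are at least $sW>g/4$.

*A first localization.* Take $v=(1-2s)v_q$ and $r=(1-2s)q$. Maximality of $s$ gives $\bar D(v)\ge r$. Also $vr\ge W-4a_0$, and
$$\bar D(v+6h_0)\le\frac{\bar V}{(1+4s)v_q}<\frac q{1+4s}\le(1-3s)q=r-a_0.$$
Thus $q$ is $(a_1,h_1)$-steep for the scales $a_1\in(a_0/2,a_0]$ and $h_1\in(h_0/4,h_0/2]$.

Write $F=F_{a_1,h_1}$, which is defined by (9). By (12), there is a number $z$, determined by $Y$, such that $Q(q)\in[z,z+h_0/2]$ outside $F$. By (R1), $\Pr(F\mid Y)\le1/4$.

If $z+h_0/2<v_q$, then $qQ(q)<W$ outside $F$, as required. We therefore assume
$$z\ge p+h_0/2\tag{13}$$
and derive a contradiction.

*The demand at $p$ must sometimes fall short of $q$.* Put $e(v)=q-\bar D(v)$ and $e_Y(v)=q-\mathbb E[D(v)\mid Y]$. For $v\ge p$, inequality (11) gives $e(v)>a_0>g/4$, and
$$\Delta(v)\le W+9g-p\bar D(v)\le sW+9g+e(v)\le38e(v).$$
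Condition (R2) now yields
$$|e_Y(v)-e(v)|\le e(v)/100\qquad\text{for }v=p\text{ and all }v=p+8h.\tag{14}$$
In particular, $e_Y(p)>g/5$.

Let $\pi(a)=\Pr(D(p)<q-a\mid Y)$, and let $a_-$ be the power of two in $(e_Y(p)/4,\,e_Y(p)/2]$. Then
$$e_Y(p)\le\int_0^q\pi(a)\,da\le a_-+\sum_aa\pi(a),$$
where the sum runs over the at most $n$ powers of two in $[a_-,q)$. So some scale $a<q$ satisfies
$$e_Y(p)<4a,\qquad\pi(a)>\frac g{10na}.\tag{15}$$

*This shortfall makes the mean demand steep.* Put $\mu=z+b(q-a)-b(q)-p$, which is determined by $Y$. By (13), $\mu\ge h_0/2$. Also $\mu\le1$, because $p+\mu\le Q(q-a)\le1$ outside $F$. By (1),
$$D(p)<q-a\quad\Longrightarrow\quad Q(q-a)<p\quad\Longrightarrow\quad Q(q)<z-\mu.\tag{16}$$

Let $h$ be the scale in $(\mu/2,\mu]$, and put $p'=p+8h$. Outside $F$, we have $Q(q)\ge p$ and $Q(q-a)+6\varepsilon\le p+2\mu+6\varepsilon<p'$. Hence $D(p)-D(p')\ge a$ outside $F$. This difference is always nonnegative, so $e_Y(p')-e_Y(p)\ge3a/4$.

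With (14) and (15), this gives
$$e(p)\le5a,\qquad e(p')-e(p)\ge\frac{0.75a}{1.01}-4a\Big(\frac1{0.99}-\frac1{1.01}\Big)>\frac a4.$$
Moreover, $p\bar D(p)\ge W-a_0-e(p)\ge W-10a$. So (6) holds with $v=p$ and $r=\bar D(p)$, and $q$ is $(a,h)$-steep.

*A second localization rules out the shortfall.* By (9) and (12), outside $F_{a,h}$ the value $Q(q)$ lies in an interval of length $h\le\mu$ determined by $Y$. Both $F$ and $F_{a,h}$ have conditional probability at most $1/4$, so this interval meets $[z,\infty)$. It is therefore contained in $[z-\mu,\infty)$. By (16) and (R1),
$$\pi(a)\le\Pr(F_{a,h}\mid Y)\le\frac{\eta g}{na}.$$
This contradicts (15) and completes the proof. ∎

## B.3 Proof of Lemma 3.5

Let $\delta_t\in[0,1]$ be the regret of the baseline price in audit round $t$. These numbers are fixed in advance.

Consider a test of type $(\ell,\gamma)$, and write $k=k_\gamma$. Let $G_t\ge0$ be the challenger's accumulated regret in the rounds where it is selected. Then
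$$Z_t=\rho\sum_{s\le t}\delta_s-G_t+U_t,\tag{17}$$
where the sum starts when the test opens and $U$ is a martingale. Its increments are bounded by 3, and its total conditional variance is at most $5\rho\ell=5k$. Since $\gamma^2k\ge L^4$, Fact A.3 gives
$$\max_t|U_t|\le\gamma k/2\qquad\text{except with probability }e^{-\Omega(L^4)}.\tag{18}$$

**Part 1.** A test's expected revenue loss relative to the baseline equals the expectation of $-Z$ when the test ends. This is at most $3\gamma k+1\le4\gamma k$. Each type therefore costs at most $(T/\ell)\,p\cdot4\gamma k\le4X$, and there are at most $L$ types.

**Part 2.** There are at most $LT$ tests, so all of them satisfy (18) with probability at least $7/8$. On this event, (17) shows that a success requires baseline regret at least $2\gamma k/\rho=2\gamma\ell$ during the test. Tests of one type occupy disjoint intervals, so an alarm implies $S\ge X$.

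**Part 3.** For the analysis, let the tests continue after an alarm. Call a dyadic interval of length $\ell$ *$\gamma$-good* if its internal variation is at most $c_\gamma$ and its baseline regret is at least $6\gamma\ell$.

A test of type $(\ell,\gamma)$ opened on such an interval succeeds with conditional probability at least $1/3$. To see this, extend its sampling to the whole interval. Its challenger receives each round independently with probability $\rho$, whichever other tests are open. It receives at most $2k$ rounds, except with probability $e^{-k/3}$. By (3) and Markov's inequality, its regret in its first $2k$ rounds is at most $2\gamma k$ with probability at least $1/2$. On these events and (18), the score in (17) stays above $-3\gamma k$ and reaches $3\gamma k$.

Put $X_*=L^2X+L^5R(T,C)$, and fix an interval $J$ with baseline regret at least $X_*$. We claim that, given any history before $J$, an alarm is raised by the end of $J$ with probability at least $1/3$.

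*Finding many good intervals.* Put $\gamma_0=X_*/(24T)$ and $c_0=1+d\gamma_0$. Cut $J$ greedily into at most $1+C/c_0$ intervals of internal variation at most $c_0$. Split these into dyadic intervals, which gives at most $L(1+C/c_0)$ pieces.

Pieces with average baseline regret below $12\gamma_0$ contribute at most $X_*/2$ in total. Assign each other piece the power of two $\gamma$ for which its average lies in $[6\gamma,12\gamma)$. Then $\gamma>\gamma_0\ge1/T$, and the piece is $\gamma$-good. There are at most $L/24$ pairs $(\ell,\gamma)$. So some pair has $m$ pieces with
$$m\gamma\ell\ge X_*/L.\tag{19}$$

*These intervals are tested often enough.* We have $\gamma^2k\le2L^4(1/\gamma+d)\le2L^4c_0/\gamma_0$. Using $m\le L(1+C/c_0)$ and $X_*\ge L^5R(T,C)$, we get
$$m\gamma^2k\le2L^5\Big(\frac{24T(1+C)}{X_*}+d\Big)\le\frac{X_*^2}{L^3T}.$$
Dividing by (19) gives $\gamma k/\ell\le X_*/(L^2T)$. It follows that $k/\ell\le24/L^2\le1/(2L)$, so $(\ell,\gamma)$ is a type. It also follows that $p\ge\min\{1,L^2X/X_*\}=L^2X/X_*$.

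The number of successes on the $m$ pieces stochastically dominates a $\mathrm{Binomial}(m,p/3)$ variable. There are two cases.

- If $\gamma\ell\le X$, then by (19) the mean of this variable is at least $LX/(3\gamma\ell)$. By Chebyshev's inequality, it reaches $X/(\gamma\ell)$ with probability at least $1/3$.
- If $\gamma\ell>X$, one success suffices. Here $\gamma>X/T$, so $\gamma^2k\le2L^4(T/X+d)\le X^2/T$, using $X\ge L^3R(T,0)$. Hence $p=1$, and a success occurs with probability at least $1/3$.

This proves the claim.

Finally, cut the audit rounds into consecutive intervals with baseline regret in $[X_*,X_*+1]$, followed by a remainder with smaller regret. By the claim, the expected number of these intervals that the audit enters is at most 3. Thus $\mathbb ES\le3(X_*+1)\le4X_*$. ∎

## B.4 Proof of Theorem 3.6

Any i.i.d. valuations on $[0,1]$ are realized by $x_t=e_1$, $\theta_t^*=e_1/2$ and $N_t=y_t-1/2$. Fact A.4 therefore gives $\Omega(T^{2/3})$. It remains to prove $\Omega(\sqrt{dT})$ and, for $C\ge1$, $\Omega(T^{2/3}C^{1/3})$.

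**A noise law with two optimal prices.** Take two densities with smooth square roots, supported on $[0.1,0.2]$ and $[0.4,0.5]$. Mix them, and let $\bar F$ be the survival function of the mixture.

By the intermediate value theorem, some mixing weight makes the maxima of $v\bar F(v)$ over $v\le0.2$ and over $v\ge0.4$ equal. Their common value $V_0\ge0.1$ is the global maximum, because revenue is non-decreasing on $[0.2,0.4]$. Let $v_1\le0.2$ and $v_2\ge0.4$ attain it. Their sale probabilities satisfy
$$q_1-q_2=V_0(1/v_1-1/v_2)\ge1/4.$$

Now shift the valuation by $+\delta$ or $-\delta$. The prices $v_1+\delta$ and $v_2-\delta$ show that the two optimal revenues sum to at least $2V_0+\delta/4$. For a single price $v$, the two revenues sum to
$$v\big(\bar F(v-\delta)+\bar F(v+\delta)\big)\le2V_0+O(\delta^2).$$
For small $\delta$, the regrets of any price under the two shifts therefore sum to at least $\delta/8$.

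**Independent blocks.** For an integer $1\le m\le T$, split the horizon into $m$ blocks of length at most $\lceil T/m\rceil$. Put $\delta=c\sqrt{m/T}$ for a small absolute constant $c$. In block $i$, let $x_t^\top\theta_t^*=\sigma_i\delta$, where the signs $\sigma_i$ are independent and uniform.

The noise density has a smooth square root, so its two shifts have squared Hellinger distance $O(\delta^2)$. At any round of block $i$, the laws of the history under $\sigma_i=1$ and $\sigma_i=-1$ thus have total variation distance $O(\delta\sqrt{T/m})\le1/2$. This holds even if valuations are observed. Each round has expected regret at least $\delta/32$, and the total is $\Omega(\sqrt{mT})$.

**Realizing the signs.** For the drift term, take $x_t=e_1$ and $\theta_t^*=\sigma_i\delta e_1$ in block $i$, with $m=\lceil T^{1/3}C^{2/3}\rceil$. Then $C_T\le2m\delta\le6cC\le C$, and the regret is $\Omega(T^{2/3}C^{1/3})$.

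For the dimension term, take $m=d$, let $x_t=e_i$ in block $i$, and use the fixed parameter $\delta(\sigma_1,\dots,\sigma_d)$. Its norm is $cd/\sqrt T\le1/2$, and the regret is $\Omega(\sqrt{dT})$.

In both cases, some fixed sign sequence attains at least the average regret, and it defines an oblivious market. ∎
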